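# The Price of Uneven WiFi Offloading: Worst-Case Revenue under Optimal Tariffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cellular provider can bill only the traffic that stays on its network, and WiFi offloading removes different shares of that traffic from different users at different hours. We ask how much revenue this unevenness can cost a monopoly provider in the user model of Lee, Yi, Chong and Jin, when the provider may choose any nondecreasing tariff on daily cellular volume. Let $\theta$ be the utility exponent, let each user keep a share between $k$ and $1$ of her traffic on the cellular network in each time slot, and put $\rho=k^{-\theta}$. Without network cost or capacity limit, the worst-case ratio of optimal revenue before offloading to optimal revenue after it is exactly $\rho$ for $\rho\le2$. For large $\rho$ it lies between $1+\ln\rho$ and $\ln\rho+2\ln\ln\rho+O(1)$. When all users share one temporal preference and one offloading profile, we find the exact worst-case ratio for every profile. A linear network cost and a daily capacity limit preserve the order $\Theta_\theta(1+\ln\rho)$. If tariffs may instead depend arbitrarily on day and night volumes, the ratio is unbounded for every $k<1$.

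## I. Introduction

Much mobile traffic can wait for a WiFi access point, and trace studies show that modest delays remove a large share of the cellular load [2], [3]. Lee, Yi, Chong and Jin [1] studied the economics of this *delayed offloading* through a game between a monopoly provider and its users. For a population with power-law demands, they proved that both sides gain under flat and volume pricing. Their analysis of volume pricing takes the offloaded share to be the same for all users and all hours.

However, offloading also changes what the provider can observe. A tiered plan separates customers by their metered usage. After offloading, a heavy user with good WiFi looks like a light user with none, and can buy the light user's plan. Every cellular allowance becomes at least as valuable to every user, yet the provider may be unable to collect what it collected before. The provider can respond by redesigning its tariff, so the question is how much of the loss survives the best redesign.

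In this paper, we compare the optimal revenues before and after offloading. The users' demands, willingness to pay and offloading profiles may vary over time and be correlated in any way. With $\rho$ as in the abstract, our main messages are the following. All but (c) assume no network cost and no capacity limit.

(a) For tariffs on daily volume, the worst-case loss factor is exactly $\rho$ when $\rho\le2$, and is $(1+o(1))\ln\rho$ as $\rho\to\infty$. The upper bounds do not depend on the number of users, the number of slots, or the spread of values and demands.

(b) Unevenness over time is enough to cause a loss. If all users share one temporal preference and one offloading profile, every nonconstant profile reduces the optimal revenue for some population. The worst loss factor over such profiles is exactly $1+\ln\rho$.

(c) With a linear cost and a daily capacity limit, the worst-case loss remains logarithmic. With a capacity limit alone, its leading constant is unchanged.

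(d) If tariffs may depend arbitrarily on the volumes in two slots, arbitrarily mild offloading can destroy almost all of the optimal revenue.

## II. Related Work

Our model comes from [1]. Park et al. [4] studied delayed offloading as a separately priced service, and Joe-Wong et al. [5] studied the adoption of a supplementary network. These works compute equilibria for specified pricing schemes and populations. We optimize over all tariffs and take the worst case over populations.

With a single slot, a change of variable turns the users of [1] into the buyers with private demands of Devanur et al. [6], who gave conditions under which deterministic price curves are optimal.

Hart and Reny [7] showed that higher valuations can lower the optimal revenue from several goods; see also [8]. Rubinstein and Weinberg [9] bounded this effect for independent items. The closest results to ours are those of Chawla et al. [10]. Building on [11], they showed that a small multiplicative change of correlated valuations can change the optimal revenue without bound. They also proved continuity for buy-many mechanisms, with a necessary dependence on the number of items. Our upper bounds concern one divisible good. They allow arbitrary correlation and large perturbations, do not require subadditive prices, and do not depend on the number of quantities on sale.

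We use several known ideas. Proposition IV.1(ii) is the standard single-crossing argument [12]. Populations with geometrically increasing values and geometrically decreasing masses come from [13], [14], and Theorem IV.4 adapts the construction of [10, Theorem 3.5] to two slots. Randomly shifted grids go back at least to the shifting technique of [15], and the constant $1+\ln\rho$ is familiar from robust monopoly pricing [16]. The main new ingredient is the tariff-dependent scale on which the grid is placed in Proposition IV.2.

## III. Model

### A. Network and Traffic Model

There are finitely many user types $i$, with masses $n_i>0$, and a finite set $T$ of time slots. Fix $\theta\in(0,1)$. As in [1], user $i$ has demand $\phi_i(t)>0$ and willingness to pay $\gamma_i(t)>0$ in slot $t$. She chooses traffic $x(t)\in[0,\phi_i(t)]$ and obtains utility $\sum_t\gamma_i(t)x(t)^\theta$.

Her *offloading profile* $\kappa_i(t)\in(0,1]$ is the share of her slot-$t$ traffic that ends up on the cellular network. In terms of the delay profile and WiFi contact probability of [1], $\kappa_i(t)=\sum_d\alpha_i^d(1-e_i^d(t))$. Her daily cellular volume is
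$$y=\sum_t\kappa_i(t)x(t).$$

The *baseline* is the same market with $\kappa_i\equiv1$. This also covers a baseline with on-the-spot offloading, given by a profile $\kappa^0_i\ge\kappa_i$. The substitution $x'=\kappa_i^0x$ gives a user of the same form, with parameters $\gamma_i(\kappa_i^0)^{-\theta}$, $\kappa_i^0\phi_i$ and profile $\kappa_i/\kappa_i^0$.

### B. Market Model

*1) Pricing.* A *tariff* is a nondecreasing, left-continuous function $m:[0,\infty)\to[0,\infty]$ with $m(0)=0$. A user with daily cellular volume $y$ pays $m(y)$. Flat, two-tier and volume pricing are special cases.

*2) Users and provider.* The provider knows the population and announces one tariff. Each user maximizes utility minus payment, with ties resolved in the provider's favor. The provider maximizes the revenue
$$\sum_i n_i\big(m(y_i)-\eta y_i\big)\qquad\text{subject to}\qquad\sum_i n_iy_i\le C,$$
where $\eta\ge0$ is the unit network cost and $C\in(0,\infty]$ is a daily capacity. This constraint is simpler than the per-cell, per-slot constraint of [1]. We write $R^0$ for the supremum of the revenue in the baseline and $R^1$ for the supremum after offloading.

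## IV. Analysis of Uneven Offloading

### A. Assumptions and Definitions

**A1.** *Offloading range.* For a given $k\in(0,1)$, all $\kappa_i(t)$ lie in $[k,1]$. We put
$$\rho=k^{-\theta},\qquad L=\ln\rho.$$

**A2.** *No cost or congestion.* Except in Section IV-D, $\eta=0$ and $C=\infty$.

Assumption A2 isolates the effect of offloading on metering. Under A2, offloading does not change the revenue of a flat fee. A constant share $\kappa$ common to all users is also harmless, since the provider can replace $m(y)$ by $m(y/\kappa)$.

**Definition IV.1 (Loss ratio).** The *loss ratio* of a market is $R^0/R^1$. We denote by $\Lambda$ its supremum over all slot sets, populations and profiles satisfying A1 and A2.

It is convenient to measure cellular volume by $z=y^\theta$, and to write tariffs as functions $P(z)$ or $Q(z)$. After offloading, user $i$ values the quantity $z$ at
$$\hat v_i(z)=\max\Big\{\sum_t\gamma_i(t)x(t)^\theta:\ 0\le x\le\phi_i,\ \sum_t\kappa_i(t)x(t)\le z^{1/\theta}\Big\}.$$
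Her baseline valuation $v_i$ is the same expression with $\kappa_i\equiv1$. Since tariffs are nondecreasing, we may let her choose any $z\ge0$ without changing her optimal net utility or payment.

**Definition IV.2 (Common temporal preference).** Users have a *common temporal preference* $w$, with $w(t)>0$ and $\sum_tw(t)=1$, if $\phi_i(t)=\Phi_iw(t)$ and $\gamma_i(t)=\nu_iw(t)^{1-\theta}$ for some $\Phi_i,\nu_i>0$.

This is the form used in the numerical study of [1]. With $V=\nu\Phi^\theta$ and $B=\Phi^\theta$, such a user has
$$v(z)=V\min\{z/B,1\},\qquad \hat v(z)=V\psi(z/B).\tag{1}$$
Here $\psi$, the *unit valuation*, is $\hat v$ for the user with $\nu=\Phi=1$ and the same profile.

### B. Arbitrary Profiles

Propositions IV.1 and IV.2 give two ways to adapt a tariff to offloading. Proposition IV.3 limits what any adaptation can achieve. Theorem IV.1 combines them.

**Proposition IV.1 (Rescaling a Tariff).** *Under A1, the following hold for every user.*

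*(i) The functions $v$ and $\hat v$ are continuous, concave, nondecreasing and zero at $0$. Moreover, $v(z)\le\hat v(z)\le v(\rho z)$.*

*(ii) Suppose she chooses $\zeta$ under $P$ in the baseline, and $s,\lambda>0$ satisfy*
$$\hat v(s\zeta)-\hat v(sz)\ge\lambda\big(v(\zeta)-v(z)\big)\quad\text{for all }z\le\zeta.\tag{2}$$
*Then after offloading she pays at least $\lambda P(\zeta)$ under $Q(z)=\lambda P(z/s)$.*

*(iii) Condition (2) holds with $s=\lambda=1/\rho$.*

**Proposition IV.2 (Rebuilding the Tiers).** *Assume A1. Let $\delta\in(0,1)$ and*
$$S=L+2+2\ln(1/\delta).$$
*For every baseline tariff there is a random tariff with finitely many tiers under which each user's expected payment after offloading is at least $(1-\delta)^3/S$ times her baseline payment.*

For the lower bounds, fix a temporal preference $w$ and finitely many profiles satisfying A1, with probabilities $\mu_r$ and unit valuations $\psi_r$. Call this mix *$g$-limited* if
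$$\sum_r\mu_rf_r\le g\ln(b/a)$$
whenever $0<a\le b$ and the pairs $(z_r,f_r)\in[a,b]\times[0,\infty)$ satisfy
$$f_r\le\psi_r(z_r)-\psi_r(a),\tag{3}$$
$$0\le f_r-f_{r'}\le\psi_r(z_r)-\psi_r(z_{r'})\quad\text{if }z_{r'}\le z_r.\tag{4}$$
These are constraints on selling the quantities in $[a,b]$ to users who get $a$ for free.

**Proposition IV.3 (Hard Populations).** *For a $g$-limited mix and any $g'>g$, there is a market satisfying A2 with $R^1<g'R^0$. Its users have temporal preference $w$, and their profiles follow the mix independently of $(\nu,\Phi)$.*

**Theorem IV.1 (Worst-Case Loss).** *Assume A1 and A2.*

*(i) If $\rho\le2$, then $\Lambda=\rho$.*

*(ii) For every $\rho>1$ and $\delta\in(0,1)$,*
$$1+L\ \le\ \Lambda\ \le\ \min\Big\{\rho,\ \frac{L+2+2\ln(1/\delta)}{(1-\delta)^3}\Big\}.$$
*In particular, $\Lambda\le L+2\ln L+O(1)$ and $\Lambda/L\to1$ as $\rho\to\infty$.*

*(iii) Over markets in which every user has $\kappa_i\equiv1$ or $\kappa_i\equiv k$, the supremum of the loss ratio is $\min\{\rho,2\}$. It is approached with one slot and with profiles independent of $(\nu,\Phi)$.*

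All proofs are in the Appendix. For $\rho\le2$, the best guarantee comes from a simple rule: multiply every allowance by $k$ and every price by $k^\theta$. The rule uses no information about the population, and in the worst case full information does not help.

For large $\rho$, redesign improves the guarantee from $1/\rho$ to about $1/\ln\rho$. The provider keeps widely separated tiers, so that offloading does not move the intended buyers of one tier into a cheaper one. The proof of Proposition IV.2 uses only the properties in Proposition IV.1(i). It therefore applies to any divisible good whose buyers have concave valuations and become up to $\rho$ times more efficient at using it.

### C. A Common Profile

We next remove all differences in offloading between users. For a temporal preference $w$ and a profile $\kappa$, define
$$H(w,\kappa)=\max_{r>0}\sum_tw(t)K\big(r\kappa(t)\big),\qquad K(s)=\min\{s,\ s^{-\theta/(1-\theta)}\}.$$

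**Theorem IV.2 (Loss from Time Variation).** *Assume A1 and A2.*

*(i) Over populations whose users all have temporal preference $w$ and profile $\kappa$, the supremum of the loss ratio is $1/H(w,\kappa)$. It equals $1$ if and only if $\kappa$ is constant.*

*(ii) The supremum of $1/H(w,\kappa)$ over all $T$, $w$ and $\kappa$ is $1+L$.*

The loss has a different source here. A user with a small allowance spends more of it in the hours when WiFi carries most of her traffic. Small allowances thus become better substitutes for large ones, which limits the premium that large ones can command.

### D. Network Cost and Capacity

Let $\Lambda_{\eta,C}$ be the supremum of the loss ratio under A1 for given $\eta$ and $C$.

**Theorem IV.3 (Loss with Cost and Capacity).** *For all $\eta\ge0$ and $C\in(0,\infty]$,*
$$1+L\le\Lambda\le\Lambda_{\eta,C}\le32\cdot64^{\theta/(1-\theta)}(L+4).$$
*If $\eta=0$, then $\Lambda_{0,C}\le L+O(\sqrt L)$ as $L\to\infty$, uniformly in $C$.*

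This needs a separate argument, because new tiers may attract more traffic than the old ones. We control that traffic by adding a unit price to the tiers. We have not optimized the constant.

### E. Time-of-Day Tariffs

Finally, let there be two slots, and attribute cellular traffic to the slot in which it is generated, so that $y(t)=\kappa_i(t)x(t)$. A *time-of-day tariff* is any nondecreasing, lower semicontinuous function of $(y(1),y(2))$ that vanishes at the origin. This class includes bundles of day and night allowances, and is larger than the linear congestion pricing of [1].

**Theorem IV.4 (Unbounded Loss).** *Assume A1 and A2, and optimize both $R^0$ and $R^1$ over time-of-day tariffs. For every $k<1$, the loss ratio is unbounded over populations and profiles.*

The populations in the proof have differing temporal preferences. Theorem IV.1 allows this too, so the contrast comes from the class of tariffs.

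## V. Numerical Examples

Table I evaluates the theorems at $\theta=0.5$, the value used in [1].

**Table I. Worst-case share $R^1/R^0$ of revenue retained under A2**

| $k$ | Common preference and profile | Profiles $\equiv1$ or $\equiv k$ | Arbitrary profiles |
|---|---|---|---|
| 0.8 | 90.0% | 89.4% | 89.4% |
| 0.5 | 74.3% | 70.7% | 70.7% |
| 0.25 | 59.1% | 50% | 50% |
| 0.0625 | 41.9% | 50% | between 25% and 42% |

For a concrete profile, suppose demand is split evenly between day and night. All users offload nothing by day and three quarters of their traffic at night. Then
$$H=\max_{1\le r\le4}\tfrac12\big(1/r+r/4\big)=5/8.$$
The optimal revenue falls by at most 37.5%, and some populations come arbitrarily close to this loss.

## VI. Concluding Remark and Future Work

We have measured how far offloading can weaken a provider's ability to separate customers by usage. For tariffs on daily volume, the worst-case loss is logarithmic in the range of offloading shares. For general time-of-day tariffs it is unbounded.

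The results have limits. The hard populations have values spread over many orders of magnitude, so our figures are guarantees and not forecasts. We have not determined $\Lambda$ exactly for $\rho>2$. We also leave open per-slot capacity constraints, menus of lotteries, and the effect on user surplus.

## References

[1] J. Lee, Y. Yi, S. Chong, and Y. Jin, "Economics of WiFi offloading: Trading delay for cellular capacity," arXiv:1207.6607, 2012.

[2] K. Lee, J. Lee, Y. Yi, I. Rhee, and S. Chong, "Mobile data offloading: How much can WiFi deliver?" in *Proc. ACM CoNEXT*, 2010.

[3] A. Balasubramanian, R. Mahajan, and A. Venkataramani, "Augmenting mobile 3G using WiFi," in *Proc. ACM MobiSys*, 2010.

[4] H. Park, Y. Jin, J. Yoon, and Y. Yi, "On the economic effects of user-oriented delayed Wi-Fi offloading," *IEEE Trans. Wireless Commun.*, 2016.

[5] C. Joe-Wong, S. Sen, and S. Ha, "Offering supplementary network technologies: Adoption behavior and offloading benefits," arXiv:1209.5004.

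[6] N. R. Devanur, N. Haghpanah, and C.-A. Psomas, "Optimal multi-unit mechanisms with private demands," arXiv:1704.05027.

[7] S. Hart and P. J. Reny, "Maximal revenue with multiple goods: Nonmonotonicity and other observations," *Theoretical Economics*, 2015.

[8] R. Ben-Moshe, S. Hart, and N. Nisan, "Monotonic mechanisms for selling multiple goods," arXiv:2210.17150.

[9] A. Rubinstein and S. M. Weinberg, "Simple mechanisms for a subadditive buyer and applications to revenue monotonicity," in *Proc. ACM EC*, 2015.

[10] S. Chawla, Y. Teng, and C. Tzamos, "Menu-size complexity and revenue continuity of buy-many mechanisms," arXiv:2003.10636.

[11] A. Psomas, A. Schvartzman, and S. M. Weinberg, "Smoothed analysis of multi-item auctions with correlated values," in *Proc. ACM EC*, 2019.

[12] P. Milgrom and C. Shannon, "Monotone comparative statics," *Econometrica*, 1994.

[13] P. Briest, S. Chawla, R. Kleinberg, and S. M. Weinberg, "Pricing lotteries," *J. Economic Theory*, 2015.

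[14] S. Hart and N. Nisan, "Selling multiple correlated goods: Revenue maximization and menu-size complexity," *J. Economic Theory*, 2019.

[15] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, 1985.

[16] S. S. Eren and C. Maglaras, "Monopoly pricing with limited demand information," *J. Revenue and Pricing Management*, 2010.

## VII. Appendix

### A. Proof of Proposition IV.1

*Step 1: Proof of (i).* With $\xi(t)=x(t)^\theta$,
$$\hat v(z)=\max\Big\{\sum_t\gamma(t)\xi(t):\ 0\le\xi\le\phi^\theta,\ \Big(\sum_t\kappa(t)\xi(t)^{1/\theta}\Big)^\theta\le z\Big\}.$$
The last constraint bounds a norm of $\xi$, since $1/\theta>1$. Hence $\hat v$ is concave, nondecreasing and at most a constant times $z$. It is therefore continuous and zero at $0$. The same holds for $v$. The two inequalities follow from $k\sum x\le\sum\kappa x\le\sum x$.

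*Step 2: Proof of (ii).* For $z\le\zeta$, optimality of $\zeta$ gives $v(\zeta)-v(z)\ge P(\zeta)-P(z)$. By (2),
$$\hat v(s\zeta)-Q(s\zeta)\ge\hat v(sz)-Q(sz).$$
Thus some optimal choice is at least $s\zeta$, and it costs at least $\lambda P(\zeta)$.

*Step 3: Proof of (iii).* The functions $u(y)=v(y^\theta)$ and $\hat u(y)=\hat v(y^\theta)$ are continuous and concave. For a unit price $q>0$, optimizing each slot separately shows that $\hat u(y)-qy$ has the unique maximizer
$$\hat D(q)=\sum_t\kappa(t)\min\Big\{\phi(t),\Big(\frac{\theta\gamma(t)}{q\kappa(t)}\Big)^{1/(1-\theta)}\Big\}.\tag{5}$$
Let $D(q)$ be the same expression with $\kappa\equiv1$, and put $F(y)=\rho\hat u(ky)$. Since $k\rho=k^{1-\theta}$, the maximizer of $F(y)-qy$ is
$$\frac1k\hat D\Big(\frac q{k\rho}\Big)=\sum_t\min\Big\{\frac{\kappa(t)}k\phi(t),\ \kappa(t)^{-\theta/(1-\theta)}\Big(\frac{\theta\gamma(t)}q\Big)^{1/(1-\theta)}\Big\}\ge D(q).$$
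If $F'(y)<q<u'(y)$ at some $y$, this maximizer would lie below $y$ and $D(q)$ would lie above $y$. Hence $F'\ge u'$ almost everywhere. Integrating gives (2) with $s=\lambda=1/\rho$. ∎

### B. Proof of Proposition IV.2

Let $p_1<\dots<p_n$ be the distinct positive baseline payments. Let $z_j$ be the largest quantity chosen by a user who pays $p_j$, and put $p_0=z_0=0$. Then $z_0<z_1<\dots<z_n$. Each paying user has an index $j\ge1$ and a quantity $\zeta$ with
$$z_{j-1}<\zeta\le z_j,\qquad v(\zeta)-v(z_l)\ge p_j-p_l\quad\text{for all }l<j.\tag{6}$$
We use nothing about the baseline tariff other than (6).

Say that a tariff $Q$ *locks* this user if
$$\hat v(z)\le v(\zeta)-Q(\zeta)\quad\text{whenever }Q(z)<Q(\zeta).$$
Since $\hat v(\zeta)\ge v(\zeta)$, a locked user pays at least $Q(\zeta)$. Let $\Pi=Q(\zeta)$ if she is locked and $\Pi=0$ otherwise. We construct a random $Q$ such that, for every paying user and every $c\ge0$,
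$$\mathbb E\big[\Pi\,\mathbf 1\{\Pi>c\}\big]\ge\frac{(1-\delta)^3p_j-c}{S}.\tag{7}$$
The proposition is the case $c=0$.

*Step 1: The value revealed by a purchase.* For $j\ge1$, define
$$l(j)=\max\{l:p_l\le\delta p_j\},\qquad s_j=\min\{z_{l(j)},\delta z_j\},$$
$$W_j=\frac1{1-\delta}\max_{l(j)\le l<j}\frac{p_j-p_l}{1-z_l/z_j}.$$
Both $l(j)$ and $s_j$ are nondecreasing in $j$. Taking $l=l(j)$ in the maximum gives $p_j\le W_j(1-z_{l(j)}/z_j)$. Consequently,
$$W_j\ge p_j,\qquad\frac{p_j-p_l}{W_j}\le1-\frac{z_l}{z_j}\quad\text{for all }l<j.\tag{8}$$
The second inequality follows from the definition of $W_j$ when $l\ge l(j)$, and from the preceding bound on $p_j$ when $l<l(j)$.

Consider a user of index $j$, and let $l$ attain the maximum in $W_j$. Then $s_j\le z_l<\zeta\le z_j$. Concavity and (6) give
$$v(\zeta)-v(s_j)\ge(p_j-p_l)\frac{\zeta-s_j}{\zeta-z_l}\ge(p_j-p_l)\frac{z_j-s_j}{z_j-z_l}\ge(1-\delta)^2W_j.\tag{9}$$

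*Step 2: A scale on payments.* For $q\in(0,p_n]$, put
$$W(q)=\min\{W_j:p_j\ge q\},\qquad\tau(q)=\int_0^q\frac{dq'}{W(q')},$$
and let $\tau(0)=0$. The function $W$ is nondecreasing. On $(p_l,p_{l+1}]$ it is constant and at least $p_{l+1}$. Therefore
$$\tau(q')-\tau(q)\le\ln(q'/q)\ \text{ for }0<q\le q',\qquad\tau(p_{l+1})-\tau(p_l)\le1.\tag{10}$$
We claim that also
$$\tau(p_l)-\tau(p_j)\le1+\ln(z_l/z_j)\quad\text{for }1\le j\le l\le n.\tag{11}$$

Start at index $j$. From the current index $a<l$, move to an index $b>a$ that minimizes $W_b$, and stop on reaching or passing $l$. On $(p_a,p_b]$ we have $W=W_b$, so (8) gives
$$\tau(p_b)-\tau(p_a)\le1-z_a/z_b\le\min\{1,\ln(z_b/z_a)\}.$$
The moves that end at or before $l$ contribute at most $\ln(z_l/z_j)$ in total. A final move past $l$ contributes at most $1$. This proves (11).

*Step 3: The new tariff.* Draw $U$ uniformly from $[0,S)$. Call $q\in(0,p_n]$ a *mark* if $\tau(q)\in U+S\mathbb Z$. There are finitely many marks. Let $j_q=\min\{j:p_j\ge q\}$, and define
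$$Q(z)=\max\big\{(1-\delta)^2W(q):\ q\text{ is a mark and }s_{j_q}<\rho z\big\},$$
where an empty maximum is $0$. This is a tariff with finitely many tiers.

*Step 4: A nearby mark locks the user.* Fix a user of index $j$, and suppose there is a mark $q\in(\delta p_j,p_j]$. By (10), $\tau(p_j)-\tau(q)\le\ln(1/\delta)$. Any larger mark $q'$ therefore satisfies
$$\tau(q')-\tau(p_j)\ge L+2+\ln(1/\delta).\tag{12}$$
In particular $q'>p_j$, so $(\delta p_j,p_j]$ contains at most one mark.

Put $j'=j_{q'}$ and $l=l(j')$. From (11) and (12), $\delta z_{j'}\ge\rho z_j$. Since $p_{l+1}>\delta p_{j'}$, (10) gives $\tau(p_{j'})-\tau(p_l)\le1+\ln(1/\delta)$. Together with (12), this yields $\tau(p_l)-\tau(p_j)\ge L+1$. Hence $l>j$, and (11) gives $z_l\ge\rho z_j$. We conclude that
$$s_{j'}\ge\rho z_j\ge\rho\zeta,$$
so no mark larger than $q$ enters the maximum defining $Q(\zeta)$.

The mark $q$ does enter it, because $s_{j_q}\le s_j<\zeta$. Thus $Q(\zeta)=(1-\delta)^2W(q)$. If $Q(z)<Q(\zeta)$, then $\rho z\le s_{j_q}\le s_j$. By (9) and $W(q)\le W_j$,
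$$\hat v(z)\le v(s_j)\le v(\zeta)-Q(\zeta).$$
The user is therefore locked, with $\Pi=(1-\delta)^2W(q)\ge(1-\delta)^2q$.

*Step 5: Averaging.* Let $E=\{q\in(\delta p_j,p_j]:(1-\delta)^2q>c\}$. Its length is at least $(1-\delta)p_j-c/(1-\delta)^2$. The marks have intensity $d\tau/S$, so
$$\mathbb E\big[\Pi\,\mathbf 1\{\Pi>c\}\big]\ge\frac{(1-\delta)^2}{S}\int_EW\,d\tau=\frac{(1-\delta)^2|E|}{S}.$$
This proves (7). ∎

### C. Proof of Proposition IV.3

Fix $\varepsilon\in(0,1)$ and an integer $J\ge3$. Put $V_j=J^j$ and $B_j=e^{j\varepsilon}$ for $0\le j\le J$. For $1\le j\le J$, *level $j$* consists of users of the form (1) with parameters $(V_j,B_j)$. Its mass is $1/V_j$, split among the profiles in the proportions $\mu_r$.

*Step 1: Baseline revenue.* Offer the quantity $B_j$ at price $(1-e^{-\varepsilon})\sum_{l=1}^jV_l$, for $0\le j\le J$. The ratios $V_j/B_j$ increase with $j$. For $1\le l\le j$, a level-$j$ user therefore values the upgrade from $B_{l-1}$ to $B_l$ at no less than its price $(1-e^{-\varepsilon})V_l$. She buys $B_j$, and so
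$$R^0\ge J(1-e^{-\varepsilon}).$$

*Step 2: Revenue after offloading.* Let $Q$ be any tariff, and put $b_j=\max\{z\le B_J:Q(z)\le V_j\}$ for $0\le j\le J$. A level-$j$ user uses at most $B_J$ and pays at most $V_j$, so her quantity is at most $b_j$. We distinguish three kinds of levels.

If $b_j<\varepsilon$, level $j$ yields at most $\rho\varepsilon/B_j$, because $\psi_r(z)\le\rho z$. These levels yield at most $\rho$ in total.

At most one level has $b_{j-1}<\varepsilon\le b_j$, and it yields at most $1$.

For a level with $b_{j-1}\ge\varepsilon$, put $a=b_{j-1}/B_j$ and $b=b_j/B_j$. If its user with profile $r$ chooses $z$, set
$$(z_r,f_r)=\begin{cases}(a,0),&z\le b_{j-1},\\ \big(z/B_j,\ (Q(z)-V_{j-1})/V_j\big),&z>b_{j-1}.\end{cases}$$
In the second case $f_r>0$, and comparing her choice with $b_{j-1}$, which costs at most $V_{j-1}$, gives (3). If $z_{r'}=a$, then (4) reduces to (3). If $a<z_{r'}\le z_r$, then (4) follows from monotonicity of $Q$ and from comparing her choice with that of profile $r'$. Her payment is at most $V_{j-1}+V_jf_r$, so the level yields at most $1/J+g\ln(b_j/b_{j-1})$.

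The logarithms sum to at most $\ln(B_J/\varepsilon)$. Hence
$$\frac{R^1}{R^0}\le\frac{\rho+2+g\big(J\varepsilon+\ln(1/\varepsilon)\big)}{J(1-e^{-\varepsilon})}.$$
The right side tends to $g$ as $J\to\infty$ and then $\varepsilon\to0$. ∎

### D. Proof of Theorem IV.1

*Step 1: Upper bounds.* Proposition IV.1 gives $R^1\ge R^0/\rho$. In Proposition IV.2, some realization of the random tariff earns at least the expected revenue, so $R^1\ge(1-\delta)^3R^0/S$. Taking $\delta=1/L$ for large $L$ gives the asymptotic bound.

In the markets of (iii), the tariff $P(z)$ preserves the payments of users with $\kappa\equiv1$, and $P(\rho z)$ preserves those of users with $\kappa\equiv k$. One of these groups pays at least half of the baseline revenue, so $R^1\ge R^0/2$.

*Step 2: Lower bound in (iii).* Put $c=\min\{\rho,2\}$. Take one slot, and the shares $k$ and $1$ with probability $1/2$ each. We show that this mix is $1/c$-limited. Rescaling all quantities leaves $b/a$ unchanged, so we may take
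$$\psi_1(z)=\min\{z,1\},\qquad\psi_2(z)=\min\{z/\rho,1\}.$$
Both satisfy $\psi_r(b)-\psi_r(a)\le\ln(b/a)$, since $z\psi_r'(z)\le1$. We must deduce from (3) and (4) that
$$\tfrac c2(f_1+f_2)\le\ln(b/a).\tag{13}$$

If $f_1=0$, then (13) follows from $f_2\le\ln(b/a)$ and $c\le2$.

If $f_1>f_2$, then (4) gives $z_2<z_1$ and $z_2<1$. By (3), $f_2\le(z_2-a)/\rho$. Thus
$$\tfrac c2(f_1+f_2)=cf_2+\tfrac c2(f_1-f_2)\le(z_2-a)+(\psi_1(z_1)-z_2)=\psi_1(z_1)-\psi_1(a),$$
which is at most $\ln(b/a)$.

If $0<f_1\le f_2$, then (3) gives $a\le1-f_1$ and $a+\rho f_2\le\min\{b,\rho\}$. Hence
$$\ln\frac ba\ge\ln\frac{a+\rho f_1}{a}+\ln\frac{a+\rho f_2}{a+\rho f_1}\ge\ln\Big(1+\frac{cf_1}{1-f_1}\Big)+(f_2-f_1).$$
Since $\ln(1+s)\ge2s/(2+s)$ for $s\ge0$, the first term is at least $2cf_1/(2-2f_1+cf_1)\ge cf_1$. The second is at least $\frac c2(f_2-f_1)$. This proves (13), and Proposition IV.3 completes (iii).

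*Step 3: Remaining lower bounds.* Part (i) follows from (iii) and $\Lambda\le\rho$. The bound $\Lambda\ge1+L$ follows from Theorem IV.2, whose proof below uses only Propositions IV.1 and IV.3. ∎

### E. Proof of Theorem IV.2

Write $h(r)=\sum_tw(t)K(r\kappa(t))$ and $H=H(w,\kappa)$. The function $h$ is continuous, increases on $(0,1]$ and decreases on $[1/k,\infty)$. Its maximum is thus attained in $[1,1/k]$. Since $K\le1$, with equality only at $1$, we have $H=1$ exactly when $\kappa$ is constant.

*Step 1: Marginal values.* Let $\psi$ be the unit valuation and $\hat u(y)=\psi(y^\theta)$. By (5), the unit user's demand $y_r=\hat D(\theta r)$ satisfies $ry_r=h(r)$. For $z=y^\theta$ we have $z\psi'(z)=y\hat u'(y)/\theta$, and likewise for left derivatives.

If $\psi'(z)$ exists and is positive, then $y=y_r$ for $r=\hat u'(y)/\theta$. Hence $z\psi'(z)=h(r)\le H$, and integration gives
$$\psi(b)-\psi(a)\le H\ln(b/a).\tag{14}$$
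Conversely, let $r$ maximize $h$ and put $s=y_r^\theta$. Optimality of $y_r$ gives $\hat u'_-(y_r)\ge\theta r$, so $s\psi'_-(s)\ge H$.

*Step 2: Proof of (i).* By (3) and (14), the mix consisting of the single profile $\kappa$ is $H$-limited. Proposition IV.3 gives the lower bound on the loss ratio.

For the upper bound, a user of the form (1) has a baseline choice $\zeta\le B$. For $z\le\zeta$, concavity gives
$$\hat v(s\zeta)-\hat v(sz)\ge Vs\psi'_-(s)\frac{\zeta-z}{B}\ge H\big(v(\zeta)-v(z)\big).$$
The same $s$ works for all users, so Proposition IV.1(ii) gives $R^1\ge HR^0$.

*Step 3: Proof of (ii).* For $0<a<b$, let $\omega_{a,b}$ be the measure on $[a,b]$ with density $\theta/x$, an atom of mass $\theta$ at $a$, and an atom of mass $1-\theta$ at $b$. Its total mass is $1+\theta\ln(b/a)$. Put $\beta=\theta/(1-\theta)$. Whenever $ra\le1\le rb$,
$$\int K(rx)\,d\omega_{a,b}(x)=\theta(1-ra)+\theta ra+(1-\theta)\big(1-(rb)^{-\beta}\big)+(1-\theta)(rb)^{-\beta}=1.\tag{15}$$

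Apply (15) with $[a,b]=[1,1/k]$ and $r=\kappa(t)$, and average over $t$. This gives $\int h\,d\omega_{1,1/k}=1$, so $H\ge1/(1+L)$.

For the converse, choose slots and weights so that the distribution of $\kappa(t)$ under $w$ is a fine discretization of $\omega_{k,1}/(1+L)$. By (15) and uniform continuity, $h$ tends to $1/(1+L)$ uniformly on $[1,1/k]$. Hence so does $H$. ∎

### F. Proof of Theorem IV.3

*Step 1: Lower bound.* In any market, multiply all demands by $s$ and all $\gamma_i(t)$ by $s^{-\theta}$. The attainable payments are unchanged, and volumes are multiplied by $s$. As $s\to0$, the cost vanishes and the capacity constraint becomes slack. Hence $\Lambda_{\eta,C}\ge\Lambda$.

*Step 2: A unit price that ensures feasibility.* Take a feasible baseline outcome with revenue $R>0$. Let $I$ and $Y$ be the total payment and volume of the *profitable* users, those who pay more than their cost. Then
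$$R\le I,\qquad\eta Y\le I,\qquad Y\le C.$$
Extend (5) to $q=0$ by continuity. Let $p_v$ be the least price at least $\eta$ for which $\sum_in_i\hat D_i(p_v)\le C$. If $p_v>\eta$, total demand at $p_v$ equals $C$ by continuity, and volume pricing gives $R^1\ge(p_v-\eta)C$. In all cases,
$$p_vY\le R^1+\eta Y.\tag{16}$$

For any tariff $Q$, consider
$$m'(y)=(1-\delta)Q(y^\theta)+p_vy.$$
No user exceeds $\hat D_i(p_v)$ under $m'$. For $p_v>0$ this holds because $\hat u_i(y)-p_vy$ strictly decreases beyond that point, and for $p_v=0$ because $\hat D_i(0)$ is her largest possible volume. Thus $m'$ is feasible. Each user's payment minus cost is at least $(1-\delta)Q(y^\theta)\ge0$.

*Step 3: Choice of tiers.* Fix $\lambda\in(0,1]$ and put $\chi=\lambda^{1/\theta}$. Form the data (6) for the profitable users, and multiply all $p_j$, $z_j$ and $\zeta$ by $\lambda$. Condition (6) still holds, since concavity gives
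$$v(\lambda\zeta)-v(\lambda z_l)\ge\lambda\big(v(\zeta)-v(z_l)\big).$$
Let $Q$ be the random tariff of Appendix B for the scaled data.

Consider a profitable user with baseline volume $y_i=\zeta^{1/\theta}$, and suppose she is locked with $\Pi>p_v\chi y_i/\delta$. Under $m'$, the volume $\chi y_i$ gives her net utility at least
$$v(\lambda\zeta)-(1-\delta)\Pi-p_v\chi y_i>v(\lambda\zeta)-\Pi.$$
Every choice with $Q<\Pi$ gives her at most $v(\lambda\zeta)-\Pi$. She therefore contributes at least $(1-\delta)\Pi$ to the revenue.

Apply (7) with $c=p_v\chi y_i/\delta$ and sum over the profitable users. This gives $SR^1\ge(1-\delta)^4\lambda I-\chi p_vY/\delta$. By (16),
$$\Big(S+\frac\chi\delta\Big)R^1\ge(1-\delta)^4\lambda I-\frac\chi\delta\,\eta Y.\tag{17}$$

*Step 4: Parameters.* In general, take $\delta=1/2$ and $\chi=64^{-1/(1-\theta)}$, so that $\lambda=64\chi=64^{-\theta/(1-\theta)}$. The right side of (17) is then at least $\lambda I/32\ge\lambda R/32$, and $S+2\chi\le L+4$. This gives the first upper bound.

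If $\eta=0$ and $L>1$, take $\lambda=1$ and $\delta=L^{-1/2}$. Then
$$\frac R{R^1}\le\frac{L+2+\ln L+\sqrt L}{(1-L^{-1/2})^4}=L+O(\sqrt L).\qquad∎$$

### G. Proof of Theorem IV.4

Fix $n\ge2$, and put $\varepsilon=L/n$ and $c=(1-e^{-\varepsilon})/2$. List the pairs $(i_1,i_2)\in\{1,\dots,n\}^2$ in lexicographic order. For the $j$th pair, let $V_j=n^{2j}$ and $B_{j,t}=e^{i_t\varepsilon}$. Type $j$ has mass $1/V_j$, demands given by $\phi_j(t)^\theta=B_{j,t}$, and $\gamma_j(t)=V_j/(2B_{j,t})$. With $z_t=y(t)^\theta$, her baseline valuation is
$$\frac{V_j}2\sum_{t=1}^2\min\{z_t/B_{j,t},1\}.$$

*Step 1: Baseline revenue.* Offer the allowances $(B_{j,1},B_{j,2})$ at price $cV_j$, and charge each nonzero usage the price of the cheapest bundle covering it. Every earlier bundle is smaller than bundle $j$ by a factor of at least $e^\varepsilon$ in some coordinate. Type $j$ thus values it at no more than $(1-c)V_j$, which is her net utility from her own bundle. Later bundles cost more and give her no extra value. She buys her own bundle, so $R^0\ge cn^2$.

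*Step 2: Revenue after offloading.* Let $\kappa_j(t)=B_{j,t}^{-1/\theta}$, which lies in $[k,1]$. The valuation of type $j$ becomes $V_j\psi(z)$, where
$$\psi(z)=\tfrac12\big(\min\{z_1,1\}+\min\{z_2,1\}\big)$$
is the same for all types. Under any tariff, let $f_j\le V_j$ be the payment of type $j$, and let $a_j\in[0,1]$ be the value of $\psi$ at her choice. Put $f_0=a_0=0$. Comparing her choice with that of type $j-1$, or with no purchase when $j=1$, gives
$$f_j\le f_{j-1}+V_j(a_j-a_{j-1}).$$
The revenue is therefore
$$\sum_{j=1}^{n^2}\frac{f_j}{V_j}\le\sum_{j=1}^{n^2}\Big(\frac1{n^2}+a_j-a_{j-1}\Big)\le2.$$
Hence $R^0/R^1\ge n^2(1-e^{-L/n})/4$, which tends to infinity with $n$. ∎
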